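\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=28mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diagm}{diagm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Unitarily-Universal Nearest Matrices by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a real affine subspace $\cE \subseteq \C^{m\times n}$, one may ask whether every matrix has a best approximation in $\cE$ that serves for all unitarily invariant norms at once. Noferini and Poloni proved that this happens exactly when the normal space of $\cE$ is closed under $X \mapsto XX^*X$. This note gives a short, elementary proof of their theorem. The difficult implication, originally obtained by constructing special subgradients, is derived from the singular value decomposition and the triangle inequality.
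\end{abstract}

\section{Introduction}

Which matrix of a set $\cE$ is nearest to a given matrix $A$? Usually the answer changes with the norm, but for some target sets a single matrix is optimal in every unitarily invariant norm. Examples include:
\begin{itemize}
    \item the Hermitian matrices \citep{FH55};
    \item the matrices with zero trace \citep{Zietak96};
    \item the symmetric matrices compatible with prescribed dissimilarity data \citep{HFM26}.
\end{itemize}
All three are real affine subspaces. The survey of \citet{NP26} contains several new results, among them a complete characterization of the real affine subspaces that behave in this way (their Theorem~2.20). We reprove it, in full generality, as Theorem~\ref{thm:main}.

The substance of the theorem is that closure of the normal space under the \emph{cube} $X \mapsto XX^*X$ is sufficient. The original proof, which is the only one we know of, rests on three auxiliary results:
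\begin{itemize}
    \item Lemma~2.17 polarizes the cube to show that the normal space contains all odd powers of its elements;
    \item Lemma~2.18 constructs a suitably symmetric subgradient of an arbitrary unitarily invariant norm, using symmetric gauge functions and von Neumann's trace inequality;
    \item Proposition~2.19 expresses this subgradient as an odd polynomial, by interpolation.
\end{itemize}
We need none of them, and we do not use majorization or Ky Fan's dominance theorem either. Instead, we show directly that any residual $A-X$, with $X\in\cE$, can be turned into the Frobenius-optimal residual by averaging unitarily equivalent matrices. Repeated cubing shows that the unwanted terms cancel.

The ingredients are classical. Averaging is how \citet{FH55} treated Hermitian matrices, and it underlies the pinching inequalities \citep{Bhatia97,Bhatia00}, of which Lemma~\ref{lem:average} is a routine variant. \citet[Theorems~2.8 and~2.9]{NP26} and \citet{HFM26} apply it to particular subspaces, using a family of isometries fixed in advance. Our observation is that it handles the general case once the isometries are allowed to depend on the residuals. The symmetries involved are essentially those that \citet[Lemma~2.18]{NP26} apply to a subgradient. Complex subspaces closed under the cube are the $J^*$-algebras of \citet{Harris74}, and separating spectral components by taking powers is familiar from the power method and from Jordan theory; see, e.g., \citet[Lemma~7.1]{PP16} for symmetric matrices. Finally, for the easy implication we keep the argument of Noferini and Poloni.

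After fixing the notation below, we prove the theorem in Section~\ref{sec:main}, where we also record two by-products. Section~\ref{sec:conc} concludes the note.

\subsection{Unitarily-universal nearest matrices}

We regard $\C^{m\times n}$ as a real vector space with the inner product $\langle X,Y\rangle=\Re\tr(X^*Y)$. It induces the Frobenius norm $\|\cdot\|_F$, and orthogonal complements refer to it. A norm is \emph{unitarily invariant} if $\|QXR\|=\|X\|$ for all $X$ and all unitary $Q,R$. Besides $\|\cdot\|_F$, standard examples are the Schatten $2p$-norms $\bigl(\tr((X^*X)^p)\bigr)^{1/(2p)}$, $p=2,3,\dots$

In the terminology of \citet{NP26}, a nonempty closed set $\cE$ has the \emph{strong UUM property} (for unitarily-universal minimizer) if each $A\in\C^{m\times n}$ admits exactly one $X_\star\in\cE$ that minimizes $\|A-X\|$ over $X\in\cE$ in all unitarily invariant norms simultaneously.

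\section{The UUM property for affine subspaces}\label{sec:main}

\subsection{Averaging the diagonal}

We first check that a unitarily invariant norm cannot grow when a matrix is replaced by real means of its diagonal entries.

\begin{lemma}\label{lem:average}
Let $M\in\C^{m\times n}$ and $0\le r\le\min\{m,n\}$, and let $J_1,\dots,J_q$ be a partition of $\{1,\dots,r\}$. Define $D\in\R^{m\times n}$ by
\[
   D_{ii}=\frac{1}{\#J_j}\sum_{k\in J_j}\Re M_{kk}\qquad (i\in J_j),
\]
with all other entries zero. Then $\|D\|\le\|M\|$ in every unitarily invariant norm.
\end{lemma}

\begin{proof}
By the triangle inequality, replacing a matrix $Y$ with an average of matrices $QYR$, with $Q,R$ unitary, does not increase its norm. The following replacements lead from $M$ to $D$.
\begin{enumerate}
    \item For $i=1,\dots,r$ in turn, average the current matrix with the one obtained by negating row $i$ and then column $i$. Next, average the result with the one obtained by negating its last $m-r$ rows. Only the entries $M_{11},\dots,M_{rr}$ survive.
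    \item Average this diagonal matrix with its complex conjugate, which is obtained by multiplying its rows by scalars of modulus one.
    \item For each $j$, average over the cyclic shifts of the indices in $J_j$, applied to rows and columns simultaneously.\qedhere
\end{enumerate}
\end{proof}

\subsection{The characterization}

We shall apply Lemma~\ref{lem:average} in the bases given by a singular value decomposition (SVD) of the optimal residual, grouping together the indices of equal singular values.

\begin{theorem}[{\citealp[Theorem~2.20]{NP26}}]\label{thm:main}
Let $B\in\C^{m\times n}$ and let $\cV$ be a real subspace of $\C^{m\times n}$. The strong UUM property holds for $\cE=B+\cV$ if and only if
\begin{equation}\label{eq:cube}
    \Delta\in\cV^\perp \quad\Longrightarrow\quad \Delta\Delta^*\Delta\in\cV^\perp .
\end{equation}
\end{theorem}

\begin{proof}
Write the input as $A=X_\star+\Delta$, with $X_\star\in\cE$ and $\Delta\in\cV^\perp$; every $\Delta\in\cV^\perp$ arises from some $A$. The residuals $A-X$ with $X\in\cE$ are the matrices $\Delta+W$ with $W\in\cV$. By Pythagoras' theorem, $X_\star$ is the only Frobenius minimizer, and hence the only candidate for a universal one. Thus the strong UUM property says that, in every unitarily invariant norm,
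\begin{equation}\label{eq:goal}
    \|\Delta\|\le\|\Delta+W\| \qquad\text{for all } \Delta\in\cV^\perp,\ W\in\cV .
\end{equation}
In the rest of the proof, $\Delta\in\cV^\perp$ and $W\in\cV$ are arbitrary.

Assume first \eqref{eq:goal}. Taking the Schatten $4$-norm, we see that
\[
   \tr\Bigl(\bigl((\Delta+tW)^*(\Delta+tW)\bigr)^2\Bigr)
   =\tr\bigl((\Delta^*\Delta)^2\bigr)+4t\,\langle\Delta\Delta^*\Delta,W\rangle+O(t^2)
\]
is minimized over $t\in\R$ at $t=0$. Hence $\langle\Delta\Delta^*\Delta,W\rangle=0$, which proves \eqref{eq:cube}.

Conversely, assume \eqref{eq:cube}. Take an SVD $\Delta=U\Sigma V^*=\sum_{i=1}^r\sigma_iu_iv_i^*$, where $U,V$ are unitary and $r$ is the rank of $\Delta$, and put $Z=U^*WV$. Let $s_1>\dots>s_q>0$ be the distinct values among $\sigma_1,\dots,\sigma_r$, and set
\[
    J_j=\{i:\sigma_i=s_j\},\qquad c_j=\sum_{i\in J_j}\Re Z_{ii}.
\]
Applying \eqref{eq:cube} repeatedly gives $\sum_i\sigma_i^Nu_iv_i^*\in\cV^\perp$ for $N=1,3,9,27,\dots$ These matrices are orthogonal to $W$, that is,
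\[
    c_1s_1^N+\dots+c_qs_q^N=0 \qquad (N=1,3,9,27,\dots).
\]
It follows that every $c_j$ vanishes: if $c_j$ were the first nonzero one, dividing by $s_j^N$ and letting $N\to\infty$ would give $c_j=0$.

Now apply Lemma~\ref{lem:average} to $M=\Sigma+Z$. The mean of $\Re M_{ii}$ over $J_j$ is $s_j+c_j/\#J_j=s_j$, so $D=\Sigma$. Therefore
\[
    \|\Delta\|=\|\Sigma\|\le\|\Sigma+Z\|=\|\Delta+W\|,
\]
which is \eqref{eq:goal}.
\end{proof}

The same argument yields a little more than the statement.

\begin{remark}
Under \eqref{eq:cube}, the proof exhibits $A-X_\star$ as a convex combination of matrices $Q(A-X)R$ with $Q,R$ unitary, for each $X\in\cE$. Consequently, $X_\star$ minimizes $F(A-X)$ over $\cE$ for every convex unitarily invariant function $F$, whether or not it is a norm.
\end{remark}

\begin{remark}\label{rem:single}
Even if \eqref{eq:cube} fails, the proof identifies the inputs $A=X_\star+\Delta$ for which $X_\star$ is a universal minimizer: they are those for which all the iterated cubes of $\Delta$ lie in $\cV^\perp$. Indeed, the proof of sufficiency uses nothing else. For necessity, replace the Schatten $4$-norm by the Schatten $2p$-norm with $2p=3^k+1$. The coefficient of $t$ becomes $2p\,\langle(\Delta\Delta^*)^{p-1}\Delta,W\rangle$, and $(\Delta\Delta^*)^{p-1}\Delta$ is the $k$-th iterated cube of $\Delta$.
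\end{remark}

Example~\ref{ex:onecube} shows that the first cube alone would not suffice in Remark~\ref{rem:single}.

\begin{example}\label{ex:onecube}
Let $\cE=\cV$ be the real span of the diagonal matrix $W=\diagm(1,-4,5)$, and let $A=\diagm(3,2,1)$. Both $A$ and its cube $\diagm(27,8,1)$ are orthogonal to $W$; in particular, $X_\star=0$. However, $A-\frac15W=\diagm(\frac{14}{5},\frac{14}{5},0)$ has a smaller spectral norm than $A$.
\end{example}

\section{Conclusions}\label{sec:conc}

The averaging argument behind the nearest Hermitian matrix accounts for every real affine subspace with the strong UUM property. Closure under the cube makes the diagonal sums $c_j$ vanish, and the triangle inequality then treats all unitarily invariant norms at once.

\end{document}
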